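# One Capable Agent Can Accelerate a Network of Unmodified Diffusion Agents

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper studies a fixed synchronous network in which most agents run diffusion with stochastic gradients and a constant step-size μ, and cannot be reprogrammed. We ask how much the remaining capable agents can speed up learning without changing its solution. The costs are smooth and convex and may have different minimizers. Their aggregate is strongly convex with condition number κ, and the gradient noise has bounded variance. We show that one capable agent, placed anywhere, can run Nesterov's method on behalf of the whole network without extra messages. For sufficiently small μ, all agents reach mean-square error ε in Õ(τ√κ) rounds plus statistical terms, where the mixing time τ depends only logarithmically on μ. We also prove a lower bound for reversible weights, small μ, large κ, high dimension and Gaussian gradient noise. If half of the network weight lies more than D hops from the capable agents, they need Ω̃(D²√κ) rounds. The bounds match up to logarithms on large rings and tori. The noise is essential to the lower bound: without it, and with known weights and sufficiently small μ, one agent in a network of N agents needs only O(N√κ log(κ/ε)) rounds.

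**INDEX TERMS** Acceleration, diffusion strategy, distributed optimization, heterogeneous networks, lower bounds.

## I. INTRODUCTION

Learning networks often mix a few programmable machines with many simple devices. Nassralla, Akl and Dawy [1] model this by a diffusion strategy in which most agents use stochastic gradient descent (SGD) and a few capable agents use stronger optimizers. Their simulations suggest that a few capable agents recover most of the performance of a fully capable network.

In those simulations all agents have the same cost. When costs differ, a local Newton step can move the solution. Take two agents with equal step-sizes and all weights 1/2. Let one run Newton's method on $\frac32(w-1)^2$ and the other gradient descent on $\frac12w^2$. For every small step-size the combined iterate tends to 1/2, whereas the aggregate minimizer is 3/4. Thus the $O(\mu)$ error bound stated in [1] does not extend to such costs. Similar biases are known in federated learning [2], [3]. This leaves a basic question: if the simple devices keep their code, how much can the capable agents accelerate them toward the correct solution?

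Plain diffusion with a constant step-size has mean-square error $O(\mu)$ and rate $1-O(\mu)$ [4]. With different costs, its round count grows like $\epsilon^{-1/2}$ even without noise [5]. Accelerated methods reduce the optimization part of the count to $\tilde O(\sqrt{\kappa/\gamma})$, where γ is the spectral gap, but they change the update of every agent [6], [7], [8]. Exact hybrid Newton/gradient methods also require a new protocol at every agent, with dual variables [9], [10].

The closest work in spirit is that of Parlangeli and Valcher [11], where one leader injects a signal to accelerate linear consensus. No costs are being optimized there. It is also known that one misbehaving agent can drive distributed gradient descent to an arbitrary point [12], and that an agent can infer other agents' gradients from the iterates it receives [13]. We put these two vulnerabilities to constructive use.

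This paper makes three contributions, each for sufficiently small step-sizes.

- With smooth convex costs, a strongly convex aggregate and bounded noise variance, one capable agent gives the network the accelerated $\sqrt\kappa$ rate. Without noise, the dependence on $1/\epsilon$ falls from polynomial to polylogarithmic.
- With reversible weights, Gaussian noise, large κ and high dimension, every strategy pays the *square* of the graph distance per accelerated step, up to a logarithm. In fully programmable networks the corresponding cost is the distance itself [6].
- Without noise and with known weights, one agent can avoid this square on a ring.

To our knowledge, neither acceleration nor such a lower bound was previously known for networks of unmodified diffusion agents.

Section II gives the model and the strategy. Section III states the theorems, Section IV works out examples, and Section V concludes. Proofs are in the appendices.

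## II. PROBLEM FORMULATION

### A. NETWORK MODEL

There are $N\ge2$ agents and a primitive left-stochastic matrix $A=[a_{lk}]$ with Perron vector $p$, normalized to sum to one. Write $P=A^{\mathsf T}$ and $p_{\min}=\min_kp_k$. The goal is the minimizer $w^o\in\mathbb R^M$ of

$$J(w)=\sum_{k=1}^Np_kJ_k(w).\tag{1}$$

A *legacy* agent starts at $w_{k,0}=0$ and runs the SGD recursion of [1]:

$$\psi_{k,i-1}=\sum_la_{lk}w_{l,i-1},\qquad w_{k,i}=\psi_{k,i-1}-\mu\big(\nabla J_k(\psi_{k,i-1})+s_{k,i}\big).\tag{2}$$

*Assumption 1 (Costs):* Each $J_k$ is convex with $L$-Lipschitz gradient, and $J$ is ν-strongly convex. Moreover $\|w^o\|\le R$ and $\|\nabla J_k(w^o)\|\le\zeta$ for all $k$. We set $\kappa=L/\nu$. ■

*Assumption 2 (Gradient Noise):* Given the past, the vectors $s_{k,i}$ have zero mean, are uncorrelated across agents, and have second moments at most $\sigma^2$. ■

Assumption 2 is the second-moment noise model of [1] without its state-dependent term. It covers regularized logistic costs on finite data sets.

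The weights are *reversible* if $p_kP_{kl}=p_lP_{lk}$. In that case γ denotes one minus the second largest eigenvalue modulus of $P$.

### B. CAPABLE AGENTS

A *capable* agent receives its neighbors' iterates and sends one vector per round, like any other agent. It may choose that vector freely, but it does not know the costs of the legacy agents.

In the lower bound we grant the capable agents more. They pool their observations instantly, know $A$ and all numerical parameters, and may use randomness and unlimited computation.

### C. PROPOSED STRATEGY

Agent 1 is capable. It also runs (2), apart from the pulses described next. Choose an integer τ such that

$$\big|[P^\tau]_{kl}-p_l\big|\le\eta\,p_l\ \text{ for all }k,l,\qquad \eta:=\mu L\tau\le\frac1{3600\kappa}.\tag{3}$$

Since $P^t$ converges geometrically, every sufficiently small μ admits such a τ of order $\log(1/\mu)$. For reversible weights, $|[P^t]_{kl}/p_l-1|\le(1-\gamma)^t/p_{\min}$, so one may take

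$$\tau=\Big\lceil\gamma^{-1}\log\frac1{\mu Lp_{\min}}\Big\rceil.\tag{4}$$

An *epoch with target $x$* consists of the pulse

$$w_1\leftarrow w_1+\frac{x-w_1}{p_1}\tag{5}$$

followed by τ rounds of (2). The pulse moves the centroid of the network close to $x$. The legacy agents then pull it away along $-\nabla J(x)$, and agent 1 measures this drift.

Fix an integer $b\ge1$. *Stage $m$* consists of $b+2$ epochs with the same target $x_m$. If $w_1^{(j)}$ is the iterate of agent 1 at the end of the $j$th epoch, it forms

$$g_m=\frac1{\mu b\tau}\sum_{j=3}^{b+2}\big(x_m-w_1^{(j)}\big).\tag{6}$$

The targets follow Nesterov's method [14], with $\theta=\kappa^{-1/2}$ and $y_0=z_0=0$:

$$x_m=\frac{y_m+\theta z_m}{1+\theta},\qquad y_{m+1}=x_m-\frac{g_m}L,\qquad z_{m+1}=(1-\theta)z_m+\theta x_m-\frac\theta\nu g_m.\tag{7}$$

### D. COMPUTATIONAL COMPLEXITY

Agent 1 stores a constant number of vectors and performs $O(M)$ extra operations per epoch. It needs $p_1,\mu,\nu,L,\tau$ and $b$, but not the matrix $A$. No additional message is sent.

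## III. CONVERGENCE ANALYSIS

The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides logarithms of the problem parameters, including $1/(\mu L)$. Define

$$\Gamma=\sum_{t=0}^{\tau-1}\sum_l\big([P^t]_{1l}-p_l\big)^2\le2\tau .$$

### 1) THEOREM 1: ACCELERATION BY ONE AGENT

Suppose that Assumptions 1 and 2 and condition (3) hold. At the end of stage $m$, that is, after $(m+1)(b+2)\tau$ rounds, every agent satisfies

$$\mathbf E\|w_k-w^o\|^2\le C\left[\kappa R^2e^{-m/(4\sqrt\kappa)}+\frac{\sigma^2}{\nu^2\sqrt\kappa}\Big(\frac{\|p\|^2}{b\tau}+\frac{\Gamma}{b^2\tau^2}\Big)+\kappa^2\mu^2\tau^2(\zeta+\sigma)^2\right],\tag{8}$$

where $C$ is an absolute constant.

In particular, let $0<\epsilon\le R^2$ and suppose that $\kappa\mu\tau(\zeta+\sigma)\le\sqrt{\epsilon/(4C)}$. For a suitable $b$, all agents reach mean-square error ε after

$$O\left(\Big[\tau\sqrt\kappa+\frac{\sigma^2\|p\|^2}{\nu^2\epsilon}+\frac{\sigma\kappa^{1/4}\sqrt\Gamma}{\nu\sqrt\epsilon}\Big]\log\frac{2\kappa R^2}\epsilon\right)\tag{9}$$

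rounds.

*Proof:* See Appendix B.

The step-size enters (9) only through τ, and hence only logarithmically. For doubly stochastic weights $\|p\|^2=1/N$, so the second term has linear speedup in $N$. The guarantee holds at the ends of stages. In between, a pulse can temporarily push nearby agents far from the target.

### 2) THEOREM 2: LOWER BOUND FOR ALL STRATEGIES

Let the weights be reversible, and let $\mathcal C$ be any nonempty set of capable agents. Let $D\ge1$ be such that the agents at graph distance greater than $D$ from $\mathcal C$ have total Perron weight at least 1/2. Fix $\mu,\nu,R,\sigma>0$ and $\kappa\ge46^2$, and put

$$\Lambda=C_0\log\frac{\kappa(1+\nu R/\sigma)}{p_{\min}},\qquad B=\Big\lfloor\min\Big\{\frac{D^2}\Lambda,\frac1{2\mu L}\Big\}\Big\rfloor,\qquad K=\Big\lfloor\frac{\sqrt\kappa}{23}\Big\rfloor,\tag{10}$$

where $C_0$ is a sufficiently large absolute constant.

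There is a dimension $M=O(\kappa^{3/2}\log(\kappa N))$ with the following property. Let the legacy agents have independent $\mathcal N(0,\sigma^2I/M)$ gradient noise. For every strategy and every $1\le n\le B\lfloor K/2\rfloor$, there are $C^\infty$ costs satisfying Assumption 1 with $\zeta=LR$ such that

$$\mathbf E\|\hat w-w^o\|^2\ge R^2/64\tag{11}$$

at round $n$. Here $\hat w$ is the iterate of any legacy agent or the estimate output by any capable agent.

*Proof:* See Appendix C.

When $\mu LD^2\le1$ and $D^2\ge\Lambda$, this requires $\Omega(D^2\sqrt\kappa/\Lambda)$ rounds. The noise level enters only through a logarithm, so polynomially small noise is enough. The next theorem shows that the noise cannot be dropped altogether.

### 3) THEOREM 3: THE NOISE-FREE CASE

Suppose that Assumption 1 holds, $\sigma=0$, and one capable agent knows $A$. For every $0<\epsilon\le R^2$ there is $\mu_0=\mu_0(A,\nu,L,R,\zeta,\epsilon)>0$ with the following property. For $\mu\le\mu_0$, that agent can bring all agents to $\|w_k-w^o\|^2\le\epsilon$ within

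$$2N\Big\lceil2\sqrt\kappa\,\log\frac{8\kappa R^2}\epsilon\Big\rceil$$

rounds.

*Proof:* See Appendix D.

We do not claim a polynomial lower bound on $\mu_0$.

## IV. CASE STUDIES

The following comparisons are consequences of the theorems. No simulations are reported.

### A. RINGS AND TORI

Consider a ring with weights 1/3. Its eigenvalues are $\lambda_j=(1+2\cos(2\pi j/N))/3$, so $1/\gamma=\Theta(N^2)$ and

$$\Gamma\le\frac1N\sum_{j\ne0}\frac1{1-\lambda_j^2}=O(N).$$

With τ from (4), the third term of (9) is at most a constant times the geometric mean of the first two. One capable agent therefore achieves

$$\tilde O\Big(N^2\sqrt\kappa+\frac{\sigma^2}{N\nu^2\epsilon}\Big)$$

rounds.

Now take $\sigma=\nu R$, $\zeta=LR$ and $\epsilon=R^2/100$. Choose $1/(\mu L)$ to be a sufficiently large polynomial in $N$ and κ. For $\kappa\ge46^2$, high dimension and $N^2$ larger than a constant times Λ, Theorems 1 and 2 give the first two rows of Table 1.

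**TABLE 1.** Worst-case rounds to constant relative accuracy on a ring.

| Capable agents | Regime | Rounds |
|---|---|---|
| One agent | Noisy, as above | $\tilde\Theta(N^2\sqrt\kappa)$ |
| An arc of $N/4$ agents | Noisy, as above | $\tilde\Theta(N^2\sqrt\kappa)$ |
| One agent that knows $A$ | $\sigma=0$, $\mu\le\mu_0$ | $\tilde O(N\sqrt\kappa)$ |
| All agents | $\sigma=0$, Chebyshev averaging as in [6] | $\tilde O(N\sqrt\kappa)$ |

Thus, in the presence of noise, upgrading a contiguous quarter of the ring gains only logarithmic factors over upgrading one agent.

On a torus of fixed dimension with uniform neighborhood weights, $1/\gamma=\Theta(D^2)$ for one capable agent and the largest admissible $D$. In the same regime the complexity is again $\tilde\Theta(\sqrt\kappa/\gamma)$.

### B. STEADY-STATE ERROR

Fix the network and the costs, and take $b$ and $m$ large in (8). The mean-square error at the ends of stages is then $O(\mu^2\log^2(1/\mu))$, compared with $O(\mu)$ for plain diffusion. This order is optimal up to the logarithms whenever the noise variance is bounded away from zero. Indeed, the fresh noise term in (2) alone contributes $\mu^2\mathbf E\|s_{k,i}\|^2$.

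## V. CONCLUSION

For small step-sizes, one programmable agent can give a network of unmodified diffusion agents the accelerated rate, even when their costs differ. Under gradient noise it pays about one mixing time per accelerated step, and this price is unavoidable on large rings and tori. Our bounds do not match on networks with bottlenecks, where $1/\gamma$ is much larger than $D^2$. The optimal rate for many well-spread capable agents also remains open.

## APPENDIX A
## TWO LEMMAS

For a random vector $X$, write $|X|=(\mathbf E\|X\|^2)^{1/2}$. A bar denotes the $p$-weighted average over the agents.

The first lemma is a standard robustness property of Nesterov's method (compare [15]). We prove the form that we need.

*Lemma 1 (Inexact Acceleration):* In (7), let $g_m=\nabla J(x_m)+\beta_m+\xi_m$, where $\xi_m$ has zero mean given the history at the start of stage $m$. Put

$$V_m=\mathbf E\Big[\frac2\nu\big(J(y_m)-J(w^o)\big)+\|z_m-w^o\|^2\Big].$$

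Then $V_0\le2\kappa R^2$, $|x_m-w^o|^2\le V_m$, and

$$V_{m+1}\le\Big(1-\frac\theta2\Big)V_m+\frac{8\theta}{\nu^2}|\beta_m|^2+\frac{4\theta^2}{\nu^2}|\xi_m|^2.\tag{12}$$

*Proof:* The first claim follows from smoothness. The second follows from strong convexity, since $x_m$ is a convex combination of $y_m$ and $z_m$.

Drop the index $m$ and let $\Phi(y,z)=J(y)-J(w^o)+\frac\nu2\|z-w^o\|^2$. Let $\hat y,\hat z$ be the updates with the exact gradient $g=\nabla J(x)$, and write $\hat\Phi=\Phi(\hat y,\hat z)$ and $z'=(1-\theta)z+\theta x$. We have

$$J(\hat y)\le J(x)-\frac{\|g\|^2}{2L},\qquad\frac{\theta^2}\nu=\frac1L,\qquad\theta(z'-w^o)=\theta(x-w^o)+(1-\theta)(x-y).$$

Expanding $\|\hat z-w^o\|^2$ therefore gives

$$\hat\Phi\le J(x)-J(w^o)-\theta\langle g,x-w^o\rangle-(1-\theta)\langle g,x-y\rangle+\frac\nu2\|z'-w^o\|^2.$$

Apply strong convexity between $x$ and $w^o$, convexity between $x$ and $y$, and convexity of the squared norm. This yields $\hat\Phi\le(1-\theta)\Phi$.

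With the gradient error $e=\beta+\xi$, smoothness gives

$$\Phi(y^+,z^+)\le\hat\Phi-\langle v,e\rangle+\frac{\|e\|^2}L,\qquad v=\frac{\nabla J(\hat y)}L+\theta(\hat z-w^o).$$

Since $\|\nabla J(\hat y)\|^2\le2L(J(\hat y)-J(w^o))$, we have $\|v\|^2\le4\hat\Phi/L$. Also $\mathbf E\langle v,\xi\rangle=0$ and

$$-\langle v,\beta\rangle\le\frac\theta2\hat\Phi+\frac2{\theta L}\|\beta\|^2.$$

Take expectations, use $\|e\|^2\le2\|\beta\|^2+2\|\xi\|^2$, and multiply by $2/\nu$ to obtain (12). ■

*Lemma 2 (One Epoch):* Suppose that Assumptions 1 and 2 and condition (3) hold. Consider an epoch whose target $x$ is determined at its start, and suppose that $\mu\tau(|\nabla J_k(x)|+\sigma)\le Q$ for all $k$. Before the pulse, let

$$\chi=\max_k|w_k-x|,\qquad d=w_1-\bar w.$$

Let primes denote values at the end of the epoch. Index its rounds by $t=1,\dots,\tau$, and let $r_{k,t}$ be the gradient of $J_k$ at the point used in round $t$, minus $\nabla J_k(x)$. Then

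$$\chi'\le|d|+5\eta\chi+2Q,\qquad|d'|\le7\eta\chi+3Q,\tag{13}$$

$$x-w_1'=d-d'+\mu\sum_{t=1}^\tau\big(\nabla J(x)+\bar r_t+\bar s_t\big),\qquad|\bar r_t|\le L(2\chi+Q).\tag{14}$$

Moreover, $d'=c(x)+\varphi+\rho$. Here $c$ is a fixed function, φ is a fixed linear combination of the noise vectors of the epoch, and

$$|\varphi|^2\le\mu^2\sigma^2\Gamma,\qquad|\rho|\le7\eta\chi+2\eta Q.\tag{15}$$

*Proof:* Let $e_k=w_k-x$ just after the pulse, and let $\alpha_k=|e_k|$. The pulse changes only $e_1$, multiplying it by $1-1/p_1$. Hence

$$\bar e=-d,\qquad p^{\mathsf T}\alpha\le2\chi.$$

So the pulse may be large at agent 1, but it is small in the $p$-weighted $\ell_1$ norm.

The map $\psi\mapsto\psi-\mu\nabla J_k(\psi)$ is nonexpansive because $\mu L\le1$. By Minkowski's inequality and induction, the point used by agent $k$ in round $t$ is within $[P^t\alpha]_k+Q$ of $x$ in the norm $|\cdot|$. Thus $|r_{k,t}|\le L([P^t\alpha]_k+Q)$. Since $P$ is nonnegative, (3) gives

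$$|\bar r_t|\le L(2\chi+Q),\qquad\big|[P^{\tau-t}r_t]_k\big|\le L\big([P^\tau\alpha]_k+Q\big)\le L(3\chi+Q),$$

as well as $|[P^\tau e]_k-\bar e|\le2\eta\chi$.

Let $G$ be the stack of the vectors $\nabla J_k(x)$. Unrolling (2),

$$w'_k-x=[P^\tau e]_k-\mu\sum_{t=1}^\tau\big[P^{\tau-t}(G+r_t+s_t)\big]_k.\tag{16}$$

The terms containing $G$ and $s_t$ contribute at most $Q$. This proves the first inequality in (13). Averaging (16) with the weights $p$ and using $w_1'=\bar w'+d'$ proves (14).

Finally, subtract the average of (16) from its first row. Let $c(x)$ collect the terms in $G$, let φ collect the noise terms, and let ρ be the rest. The coefficient of $s_{l,t}$ in φ is $-\mu([P^{\tau-t}]_{1l}-p_l)$, so orthogonality of the noise gives the bound on φ. The estimates above give

$$|\rho|\le2\eta\chi+\eta(3\chi+Q)+\eta(2\chi+Q),\qquad|c(x)+\varphi|\le2Q.$$

These prove (15) and the second inequality in (13). ■

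## APPENDIX B
## ACCELERATION BY ONE AGENT

Define

$$\Sigma^2=\frac{2\sigma^2\|p\|^2}{b\tau}+\frac{4\sigma^2\Gamma}{b^2\tau^2},\qquad U_\infty^2=\big(3600\kappa\mu\tau(\zeta+\sigma)\big)^2+\frac{16\theta\Sigma^2}{\nu^2},$$

$$U_m^2=2\kappa R^2(1-\theta/4)^m+U_\infty^2,\qquad Q_m=\mu\tau(\zeta+\sigma)+\eta U_m.$$

Then $U_m\le\frac32U_{m+1}$, $Q_m\le\frac32Q_{m+1}$ and $Q_m\le U_m/1800$.

We show by induction that, at the start of stage $m$,

$$V_m\le U_m^2,\qquad\eta\chi\le3Q_m,\qquad|d|\le6Q_m,\tag{17}$$

where χ is measured from $x_m$. This holds for $m=0$, since all iterates and the target are zero.

**Settling.** Assume (17) and write $Q=Q_m$. Since $|\nabla J_k(x_m)|\le\zeta+LU_m$, Lemma 2 applies throughout the stage. Let $\chi_j,d_j$ be the values after epoch $j$. Applying (13) repeatedly, with $\eta\le1/3600$, gives

$$\begin{aligned}
\chi_1&\le23Q,&|d_1|&\le24Q,\\
\chi_2&\le27Q,&|d_2|&\le4Q,\\
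\chi_j&\le7Q,&|d_j|&\le4Q\qquad(j\ge3).
\end{aligned}\tag{18}$$

**Gradient estimate.** Sum (14) over epochs $3,\dots,b+2$. The terms $d_j$ telescope. The term $c(x_m)$ occurs in both $d_2$ and $d_{b+2}$, so it cancels. Therefore $g_m=\nabla J(x_m)+\beta_m+\xi_m$ with

$$\beta_m=\operatorname{avg}\bar r_t+\frac{\rho_2-\rho_{b+2}}{\mu b\tau},\qquad\xi_m=\operatorname{avg}\bar s_t+\frac{\varphi_2-\varphi_{b+2}}{\mu b\tau}.$$

The averages run over the $b\tau$ rounds of those epochs.

All noise in $\xi_m$ is generated after $x_m$ is chosen, so $\xi_m$ has zero conditional mean. By Assumption 2 and (15), $|\xi_m|^2\le\Sigma^2$. By (14), (15) and (18),

$$|\beta_m|\le55LQ+\frac{2\cdot191\,\eta Q}{\mu b\tau}\le450LQ.$$

**Induction step.** Lemma 1 and $\kappa\eta\le1/3600$ give

$$\begin{aligned}
V_{m+1}&\le\Big(1-\frac\theta2\Big)U_m^2+1800^2\theta\kappa^2\big(\mu^2\tau^2(\zeta+\sigma)^2+\eta^2U_m^2\big)+\frac{4\theta^2\Sigma^2}{\nu^2}\\
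&\le\Big(1-\frac\theta4\Big)U_m^2+\frac\theta4U_\infty^2=U_{m+1}^2.
\end{aligned}$$

At the start of the next stage, $|d|\le4Q_m\le6Q_{m+1}$. Also $\chi\le7Q_m+U_m+U_{m+1}$, so

$$\eta\chi\le(10.5\eta+2.5)Q_{m+1}\le3Q_{m+1}.$$

This completes the induction.

At the end of stage $m$ we have $|w_k-w^o|\le7Q_m+U_m\le2U_m$, which proves (8). For (9), take $m=O(\sqrt\kappa\log(2\kappa R^2/\epsilon))$ and

$$b\tau=O\Big(\tau+\frac{\sigma^2\|p\|^2}{\nu^2\sqrt\kappa\,\epsilon}+\frac{\sigma\sqrt\Gamma}{\nu\kappa^{1/4}\sqrt\epsilon}\Big),$$

with constants that make each of the four terms in (8) at most $\epsilon/4$. ■

## APPENDIX C
## LOWER BOUND FOR ALL STRATEGIES

The hard function is Nemirovski's staircase [16], with local smoothing and a norm cap as used by Diakonikolas and Guzmán [17]. The new step is to show that the legacy network behaves like an oracle with a delay of $B$ rounds, however large the capable agents' messages are.

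We use the Carne–Varopoulos inequality [18], [19]. For a reversible chain and $t\ge1$, it states that

$$[P^t]_{kl}\le2\sqrt{p_l/p_k}\;e^{-\operatorname{dist}(k,l)^2/(2t)}.\tag{19}$$

**Step 1: the costs.** Rescale the variable and the costs so that $R=3/2$ and $\nu=K^{-1/2}$. This preserves κ, $\mu L$ and $\sigma/(\nu R)$. Put

$$\lambda=\frac\nu{256K},\qquad\Delta=32\lambda,\qquad M=\big\lceil\lambda^{-2}\log(40K^2N^3)\big\rceil.$$

Let $V=(v_1,\dots,v_K)$ be a uniformly random orthonormal family in $\mathbb R^M$. For $1\le j\le K$, define

$$h_j(x)=\max\Big\{2\|x\|-3,\ \max_{r\le j}\big(\langle v_r,x\rangle-r\Delta\big)\Big\}.$$

This function is convex and 2-Lipschitz, and it equals $2\|x\|-3$ when $\|x\|\ge3$.

Let $f_j$ be the Moreau envelope $\min_y\{h_j(y)+\|x-y\|^2/(2\lambda)\}$, convolved with a fixed smooth density supported in the ball of radius λ. The minimizing $y$ lies within $2\lambda$ of $x$. Consequently:

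- $f_j$ is convex and $C^\infty$, and it is within $4\lambda$ of $h_j$;
- $\|\nabla f_j\|\le2$, and $\nabla f_j$ is $1/\lambda$-Lipschitz;
- $\nabla f_j(x)$ depends only on the values of $h_j$ within distance $4\lambda$ of $x$.

Let $\mathcal F$ be the set of agents at distance greater than $D$ from $\mathcal C$. With $f=f_K$, set

$$J_k(w)=\frac\nu2\|w\|^2+\frac{\mathbf 1_{k\in\mathcal F}}{p(\mathcal F)}f(w),\qquad\text{so that}\qquad J(w)=\frac\nu2\|w\|^2+f(w).$$

Each $\nabla J_k$ is $L$-Lipschitz, because $\nu+2/\lambda\le513K^2\nu\le L$.

At $x=-K^{-1/2}\sum_rv_r$ we have $h_K(x)\le-\nu$, so $J(x)\le-\nu/2+4\lambda$. Hence $h_K(w^o)\le-\nu/2+8\lambda<0$. Since $K\Delta=\nu/8$ and $8\lambda\le\nu/64$, it follows that

$$\|w^o\|\le3/2,\qquad\langle v_r,w^o\rangle\le-\nu/3\quad\text{for all }r.\tag{20}$$

Also $\|\nabla J_k(w^o)\|\le\frac32\nu+4\le LR$. Thus Assumption 1 holds.

**Step 2: shadow iterates.** Call a legacy agent a *boundary* agent if it is adjacent to $\mathcal C$, and an *interior* agent otherwise. All of $\mathcal F$ is interior.

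Let $Y$ be the sequence of boundary iterates. Let $Z$ collect the strategy's random seed and the noise of the interior agents. Then $(Y,Z)$ determines the capable agents' messages and estimates, and $(V,Y,Z)$ determines the interior iterates. Both dependences are causal in $Y$.

Divide time into blocks of $B$ rounds. In each block, define *shadow* iterates $\tilde w_k$ for the interior agents. They start from the true iterates at the beginning of the block and follow (2) with the same $Y$ and $Z$, but with $f$ deleted from the costs. For a legacy agent $k$, let $\tilde\psi_k$ be the combination obtained by replacing the interior iterates by their shadows.

The differences $\delta_k=w_k-\tilde w_k$ start at zero and satisfy

$$\|\delta_k^+\|\le\sum_{l\text{ interior}}P_{kl}\|\delta_l\|+4\mu\mathbf 1_{k\in\mathcal F}.$$

Hence, for every realization, every legacy agent and every round,

$$\|\psi_k-\tilde\psi_k\|\le4\mu\sum_{t=1}^B\sum_{l\in\mathcal F}[P^t]_{kl}\le4\mu B\le\frac2L\le\lambda.\tag{21}$$

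A boundary agent is at distance at least $D$ from $\mathcal F$. For such an agent, (19) and $N\le1/p_{\min}$ improve (21) to

$$\|\psi_k-\tilde\psi_k\|\le8\mu B\,p_{\min}^{-1}e^{-D^2/(2B)}.\tag{22}$$

**Step 3: the noise hides the current block.** Let $\mathbb P$ be the true law of $(V,Y,Z)$ up to round $n$. Given $V$, $Z$ and the past of $Y$, the new boundary iterates are independent Gaussians. Their means are $(1-\mu\nu)\psi_k$ and their covariance is $\mu^2\sigma^2I/M$.

Define $\mathbb Q$ in the same way, with means $(1-\mu\nu)\tilde\psi_k$. The chain rule for relative entropy and (22) give

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\frac{32\,nNMB^2e^{-D^2/B}}{\sigma^2p_{\min}^2}\le32K^2M\,p_{\min}^{-9}\Big(\frac{\nu R}\sigma\Big)^2e^{-\Lambda}\le\frac1{50}.$$

The second inequality uses $n\le KB$, $B\le N^2$ and $(\nu R)^2\ge1/K$. The last holds for a sufficiently large absolute $C_0$. By Pinsker's inequality, $\mathbb P$ and $\mathbb Q$ differ by at most 1/10 in total variation.

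**Step 4: one direction per block.** Generate $\mathbb Q$ from $V$, $Z$ and independent Gaussian vectors for the boundary agents. Using the same randomness, run a *truncated copy* in which $f_j$ replaces $f$ during block $j$. Inequality (21) also holds in this copy.

By induction on $j$, the copy has two properties during block $j$:

- its shadow iterates, boundary iterates and capable agents' messages depend on $V$ only through $v_1,\dots,v_{j-1}$;
- its interior iterates depend on $V$ only through $v_1,\dots,v_j$.

In particular, its $N$ outputs at round $n$ depend on $V$ only through $v_1,\dots,v_{\lfloor K/2\rfloor}$.

Let $\mathcal E$ be the event that the following statements hold in the copy.

1. Every point $\tilde\psi_k$ of norm at most 4, with $k\in\mathcal F$ and in any block $j$, satisfies $|\langle v_r,\tilde\psi_k\rangle|\le8\lambda$ for all $r\ge j$.
2. Every output $\hat w$ of norm at most 4 satisfies $|\langle v_r,\hat w\rangle|\le8\lambda$ for all $r>K/2$.

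In each case, condition on the directions and the other randomness that determine the point. Then $v_r$ is uniform on the unit sphere of a subspace of dimension $M'\ge M/2$. The spherical tail bound $\Pr(|\langle v,u\rangle|>t)\le2e^{-M't^2/2}$, valid for $\|u\|\le1$, shows that each inequality fails with probability at most $2e^{-M\lambda^2}$. There are at most $2K^2N^3$ inequalities, so $\Pr(\mathcal E)\ge9/10$.

On $\mathcal E$, we claim that $h_j=h_K$ within distance $5\lambda$ of every point $\tilde\psi_k$ with $k\in\mathcal F$ in block $j$. If $\|\tilde\psi_k\|>4$, both functions equal $2\|x\|-3$ there. Otherwise $|\langle v_r,x\rangle|\le13\lambda<\Delta/2$ there for all $r\ge j$, so the $j$th affine piece dominates all later pieces.

By (21) and the locality of the smoothing, $\nabla f_j(\psi_k)=\nabla f(\psi_k)$. Induction on the rounds now shows that, on $\mathcal E$, the copy coincides with the $\mathbb Q$-process.

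Finally, consider an output $\hat w$ on $\mathcal E$. If $\|\hat w\|>4$, then $\|\hat w-w^o\|>5/2$. Otherwise (20) gives $\langle v_r,\hat w-w^o\rangle\ge0.3\nu$ for at least $K/2$ indices $r$. In both cases

$$\|\hat w-w^o\|^2\ge0.045=R^2/50.$$

This holds for all outputs simultaneously with $\mathbb Q$-probability at least 9/10, and therefore with $\mathbb P$-probability at least 8/10. Some fixed $V$ attains this probability, which proves (11). ■

## APPENDIX D
## THE NOISE-FREE CASE

We use the minimal-polynomial idea of finite-time consensus [20], both to read the gradient and to move the network.

Divide the minimal polynomial of $P$ by $z-1$ and normalize the quotient to equal one at $z=1$. Call the result $q(z)=\sum_{t=0}^rc_tz^t$, where $r\le N-1$. Since $(P-I)q(P)=0$ and $p^{\mathsf T}q(P)=p^{\mathsf T}$, we have

$$q(P)=\mathbf 1p^{\mathsf T}.$$

Agent 1 runs (7) for $m^*=\lceil2\sqrt\kappa\log(8\kappa R^2/\epsilon)\rceil$ stages, as described below. Constants in $O(\cdot)$ may depend on $A,\nu,L,R,\zeta$ and $m^*$, but not on $\mu\le1/L$. We show inductively that stage $m$ starts with $y_m,z_m=O(1)$ and $w_k=x_m+O(\mu)$ for all $k$. This is true for $m=0$.

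**Reading.** For $r+1$ rounds, agent 1 simply follows (2). Let $w(t)$ be the stacked state after $t$ of these rounds, and let $G$ be the stack of the vectors $\nabla J_k(x_m)$. All iterates remain at $x_m+O(\mu)$, so

$$w(t+1)-w(t)=P^t(P-I)w(0)-\mu P^tG+O(\mu^2).$$

Agent 1 can therefore compute

$$g_m=\frac1\mu\sum_{t=0}^rc_t\big(w_1(t)-w_1(t+1)\big)=\nabla J(x_m)+O(\mu),$$

and then $x_{m+1}$ from (7).

**Moving.** Put $u=x_{m+1}-x_m$ and index the next $r+1$ rounds by $t=0,\dots,r$. Just before round $t$, agent 1 adds $c_{r-t}u/p_1$ to its iterate. After these rounds, the total linear effect of the pulses on agent $k$ is

$$[Pq(P)]_{k1}\,u/p_1=u.$$

All iterates stay $O(1)$, so the gradient steps contribute $O(\mu)$. The state is thus $w_k=x_{m+1}+O(\mu)$, which completes the induction.

Each stage takes at most $2N$ rounds. Lemma 1, with $\beta_m=O(\mu)$ and $\xi_m=0$, gives $V_{m^*}\le\epsilon/4+O(\mu^2)$. Hence $\|w_k-w^o\|\le\sqrt\epsilon/2+O(\mu)$, which is at most $\sqrt\epsilon$ for sufficiently small μ. ■
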